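# Minimax-optimal regret in subnetwork zero-sum games, in self-play and against arbitrary opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum games between two subnetworks of agents with private, nonsmooth, convex-concave costs and time-varying directed communication graphs. Huang, Lei, Hong, Shanbhag and Chen proved that each agent has regret $O(\sqrt T)$, with a network-dependent factor, when both subnetworks run distributed mirror descent. We determine the optimal dimension-free regret in the Euclidean setting. Let $\tau$ be the mixing time of the graphs, and let each agent query its own cost $q$ times per round. In self-play, the minimax regret has order $\min\{T,\sqrt{T/q}+\tau\sqrt{\log(2+T/\tau)}\}$. Against arbitrary opposing agents, who need not agree with one another, it has order $\min\{T,\sqrt{\tau T}\}$. One algorithm attains both bounds without knowing $T$, and its actions approach the set of Nash equilibria in self-play. Randomization is necessary for the second bound: every deterministic algorithm with fewer queries per round than agents has linear worst-case regret.

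## I. INTRODUCTION

In a subnetwork zero-sum game, each player is a team whose members hold different parts of the cost and communicate only with their neighbors. Distributed dynamics that reach a Nash equilibrium (NE) were given in [2] for fixed graphs and in [3] for switching graphs. When the game is played while it is being solved, the cost paid along the way also matters, and regret measures this cost.

The regret analysis of these games began in [1]. Theorem 1 of that paper, with its best step-size, gives regret of order $\sqrt{nT/(1-\theta)}$, where $n$ is the number of agents and $\theta$ is the geometric rate of consensus. The analysis was extended to stochastic costs in [4], which also obtained $O(\log T)$ regret under strong convexity. Both papers assume that the opposing subnetwork runs the same algorithm.

For matrix games and smooth games without a network, the algorithms of [5]–[7] are fast in self-play and remain no-regret against any opponent. In decentralized online convex optimization, nearly optimal network factors are known [8], but all agents there are evaluated on one common sequence of losses. In a subnetwork game, each agent faces the opposing actions that it observes, and these can differ between agents.

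Decentralized nonsmooth optimization is also closely related [9]–[11]. On time-varying networks with condition number $\chi$, accuracy $\varepsilon$ takes $\Theta(\chi/\varepsilon)$ communication rounds and $\Theta(1/\varepsilon^2)$ subgradients [12]. This theory was extended to saddle-point problems in [13]. Summing these rates over restarts with doubling budgets gives a cumulative error of order $\sqrt{T/q}+\chi\log T$, which we regard as the benchmark for self-play. The lower bounds in these works concern a single time, so they do not determine the cumulative error.

Our aim is to find the best regret that an agent can guarantee. We make three contributions.

- We prove a self-play regret bound of order $\sqrt{T/q}+\tau\sqrt{\log(2+T/\tau)}$, without smoothness or strict convexity. With exact local proximal steps, the first term disappears and the regret is $O(\sqrt{\log T})$.
- We add a safeguard that never changes the play in self-play. It gives every agent expected regret $O(\sqrt{\tau T})$ against arbitrary opposing agents. The algorithm of [1] can have linear regret in this situation.
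- We show that both bounds are optimal up to absolute constants, for all $T,\tau,q$ and $n\ge2$, even among randomized algorithms with unlimited messages. We also show that deterministic algorithms cannot attain the second bound when $q<n$.

Section II describes the problem and the algorithms. Section III proves the regret bounds, Section IV treats convergence, and Section V proves the lower bounds. Section VI concludes, and the Appendix contains the proofs of the lemmas.

**Notations.** Unless stated otherwise, norms are Euclidean. We write $\Pi_C$ for the projection onto $C$ and $[a]_+=\max\{a,0\}$. Bold letters denote stacks $\mathbf v=(v_1,\dots,v_n)$, with inner product $\langle\mathbf v,\mathbf v'\rangle=\frac1n\sum_i\langle v_i,v_i'\rangle$. An $n\times n$ matrix acts on a stack through the agent index. We put $J=\frac1n\mathbf 1\mathbf 1^\top$ and $P=I-J$.

## II. PROBLEM FORMULATION AND ALGORITHM

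We first specify the game and the information available to the agents, and then give the two parts of the algorithm.

### A. Problem Formulation

For $l=1,2$, subnetwork $\Sigma_l$ has $n_l$ agents and action set $\mathcal X_l$. Its agent $i$ has a private cost $f_{l,i}$ on $\mathcal Z=\mathcal X_1\times\mathcal X_2$. The two blocks of $z\in\mathcal Z$ are denoted $z^{(1)}$ and $z^{(2)}$. With $U_{1,i}=f_{1,i}$ and $U_{2,i}=-f_{2,i}$, the zero-sum condition reads
$$U:=\frac1{n_1}\sum_iU_{1,i}=\frac1{n_2}\sum_iU_{2,i}.$$
Thus $\Sigma_1$ minimizes $U$, $\Sigma_2$ maximizes it, and a NE is a saddle point of $U$.

**Assumption 1.** The sets $\mathcal X_l$ are compact and convex, and $\mathcal Z$ has diameter at most $D$. Each $U_{l,i}$ is convex-concave and $(L/\sqrt2)$-Lipschitz in each argument.

By the minimax theorem, a NE exists. Let $U^*$ be its value, and define
$$\operatorname{Gap}(x,y)=\Big(\max_{y'}U(x,y')-U^*\Big)+\Big(U^*-\min_{x'}U(x',y)\Big).\tag{1}$$
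Both summands are nonnegative. The function $\operatorname{Gap}$ is convex, $L$-Lipschitz and at most $LD$, and it vanishes exactly at the NEs.

In round $t$, subnetwork $\Sigma_l$ communicates over a digraph with weight matrix $W_l(t)$. A round of *averaging* multiplies a stack by $W_l(t)$.

**Assumption 2.** The matrices $W_l(t)$ are doubly stochastic. There is an integer $\tau\ge3$ such that, for all $l$ and $t$, every row and every column of $W_l(t+\tau-1)\cdots W_l(t)-J$ has $\ell_1$ norm at most $1/8$.

*Remark 1.* The analysis in [1] rests on its Lemma 3, which bounds the entries of $W_l(t)\cdots W_l(s)-J$ in absolute value by $\Gamma_l\theta_l^{t-s}$. That bound implies Assumption 2 with $\tau=O(\max_l\log(8n_l\Gamma_l)/(1-\theta_l))$.

In round $t$, agent $i$ of $\Sigma_1$ plays $x_{1,i}(t)$. It observes $u_{2,i}(t)$, a convex combination of the actions $x_{2,j}(t)$ of its neighbors in $\Sigma_2$. As in [1], its regret is
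$$R_1^{(i)}(T)=\sum_{t=1}^TU(x_{1,i}(t),u_{2,i}(t))-\min_{x\in\mathcal X_1}\sum_{t=1}^TU(x,u_{2,i}(t)).$$
The regret $R_2^{(i)}(T)$ is defined symmetrically. Always $|R_l^{(i)}(T)|\le LDT$. By convexity of $\operatorname{Gap}$,
$$R_l^{(i)}(T)\le\sum_{t=1}^T\mathcal E(t),\qquad \mathcal E(t):=\max_{i,j}\operatorname{Gap}(x_{1,i}(t),x_{2,j}(t)).\tag{2}$$

An agent accesses its own cost through queries. A query at $z\in\mathcal Z$ returns $U_{l,i}(z)$ and a vector
$$g_{l,i}(z)\in\partial_1U_{l,i}(z)\times\partial_2(-U_{l,i})(z),\qquad\|g_{l,i}(z)\|\le L,$$
given by a fixed measurable selection. Each agent makes at most $q$ queries per round.

We write $q=\infty$, with $1/q=0$, when an agent makes one query per round and this query may instead be *proximal*. Given $v$ and $\rho>0$, a proximal query returns the saddle point over $\mathcal Z$ of
$$U_{l,i}(x,y)+\tfrac\rho2\|x-v^{(1)}\|^2-\tfrac\rho2\|y-v^{(2)}\|^2.$$

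*Self-play* means that both subnetworks follow the algorithm. Against an *arbitrary opponent*, the points $u_{2,i}(t)\in\mathcal X_2$ may depend in any way on the history, but not on future random draws.

*Remark 2.* Consensus is incompatible with no-regret against an arbitrary opponent. Take $f_{1,i}(x,y)=xy$ on $[-1,1]^2$, with $u_{2,1}\equiv1$ and $u_{2,2}\equiv-1$. Then
$$R_1^{(1)}(T)+R_1^{(2)}(T)=2T+\sum_{t\le T}\big(x_{1,1}(t)-x_{1,2}(t)\big).$$
This is $2T-o(T)$ whenever the agents reach consensus, as they do in [1] with vanishing step-sizes.

### B. Primal-Dual Steps with Midpoint Restarts

Fix a subnetwork and drop the index $l$. Its agents share a point $z^0\in\mathcal Z$. Put
$$M=q\tau,\qquad N_k=2^k,\qquad\rho_k=\frac LD\max\Big\{1,\sqrt{N_k/M}\Big\}.$$

The local routine $\mathrm{LOC}_i(v,\rho)$ is a form of dual averaging [15]. Starting from $\bar g_0=0$, it computes for $j=1,\dots,M$
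$$\zeta_j=\Pi_{\mathcal Z}(v-\bar g_{j-1}/\rho),\qquad\bar g_j=\bar g_{j-1}+\tfrac2{j+1}\big(g_i(\zeta_j)-\bar g_{j-1}\big).$$
It returns
$$p=\frac2{M(M+1)}\sum_{j=1}^Mj\zeta_j,\qquad z^+=\Pi_{\mathcal Z}(v-\bar g_M/\rho).$$
If $q=\infty$, both $p$ and $z^+$ are the answer to the proximal query $(v,\rho)$.

**Algorithm 1.**

*Initialize:* agent $i$ has state $(z_i,s_i,h_i)=(z^0,0,0)$ and output $o_i=z^0$.

*In epoch $k=0,1,\dots$*, agent $i$ plays the block $o_i^{(l)}$ in every round and does the following.

1. Perform this step $N_k$ times.
   - Average $h_i+z_i$ for $\tau$ rounds, obtaining $c_i$.
   - In the next $\tau$ rounds, compute $(p_i,z_i^+)=\mathrm{LOC}_i\big(\tfrac12(z_i+c_i-s_i),\rho_k\big)$.
   - Replace the state by $(z_i^+,\ s_i+p_i,\ c_i-z_i+p_i)$.
2. Let $\bar p_i$ be the mean of the $N_k$ points $p_i$. Average $\bar p_i$ for $N_k\tau$ rounds. The result is the output $o_i$ for the next epoch.
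3. If $N_{k+1}\le M$, replace the state by the midpoint of its values at the beginning and the end of the epoch. Otherwise reset it to $(z^0,0,0)$.

Epoch $k$ lasts $3\tau N_k$ rounds. The use of local subgradient steps inside a primal-dual step comes from [10], [11]. The variable $h_i$ carries averaging errors forward, in the spirit of the error feedback in [12]. The midpoint rule applies Krasnosel'skii–Mann averaging to a whole epoch. It yields a square-summability property analogous to the one known for fast fixed-point iterations [14].

### C. The Safeguard

We describe the safeguard for $\Sigma_1$; the one for $\Sigma_2$ is symmetric. Write $n=n_1$, $f_i=f_{1,i}$ and $u_i=u_{2,i}$.

Divide time into blocks $I_1,I_2,\dots$ of $b=3\tau$ rounds. Every epoch is a union of blocks, so Algorithm 1 proposes a single action $\tilde x_i(r)$ during $I_r$. Each agent also keeps a *reserve action* $\hat x_i(r)$, adapted to its own observations. To *flood* an item means that every agent holding it forwards it in each round of the block.

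**Algorithm 2.**

*Initialize:* start Algorithm 1, and let $\hat x_i(1),\dots,\hat x_i(4)$ equal the first block of $z^0$.

*For each $r\ge1$:*

1. During $I_{r+1}$, each agent $i$ draws $t_{i,r}\in I_r$, and agent 1 draws a shift $\sigma_r\in\{1,\dots,n\}$. The draws are uniform and independent of each other and of the past. The agents flood all pairs $(\hat x_i(r),u_i(t_{i,r}))$, together with $\sigma_r$ and $\tilde x_1(r)$. Put $\bar u_r=u_1(t_{1,r})$.
2. During $I_{r+2}$, agent $j\equiv i+\sigma_r\pmod n$ queries $\hat g_i(r)\in\partial_1f_j(\hat x_i(r),u_i(t_{i,r}))$. Every agent $j$ also computes
$$\delta_j(r)=f_j(\tilde x_1(r),\bar u_r)-f_j(\hat x_1(r),\bar u_r),$$
$$d_j(r)=\sum_{t\in I_r}\big(\|u_j(t)-\bar u_r\|+\|\tilde x_j(r)-\tilde x_1(r)\|\big).$$
3. During $I_{r+3}$, these results are flooded. With $\alpha_r=D/(L\sqrt r)$, each agent $i$ then computes
$$\hat x_i(r+4)=\Pi_{\mathcal X_1}\big(\hat x_i(r)-\alpha_r\hat g_i(r)\big),\qquad\Theta_r=\frac bn\sum_j\delta_j(r)+4L\max_jd_j(r).$$

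*Play:* let $r^*\le\infty$ be the first $r$ with $\Theta_1+\dots+\Theta_r>800\,bLD\sqrt r$. Agent $i$ plays $\tilde x_i(r)$ in the blocks $r<r^*+4$ and $\hat x_i(r)$ afterwards.

The safeguard makes three queries per agent per block. Every block contains at least $\tau\ge3$ rounds in which Algorithm 1 makes no query, so the budget $q$ is respected.

Switching to a no-regret rule after a failed test is an idea from [5]. The reserve actions are four interleaved copies [17] of online gradient descent [16].

*Remark 3.* The agents know $L,D,\tau,n$ and their labels. Unlike in [1], they use the value and both partial subgradients of their own cost, at points of their choice. A message contains one vector in Algorithm 1 and $O(n)$ vectors in Algorithm 2. We treat only Euclidean geometry, and we do not optimize the constants.

## III. REGRET ANALYSIS

Assumptions 1 and 2 are in force throughout this section. We state four lemmas and then prove the two regret bounds.

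### A. Preliminary Analysis

The first lemma collects what we need about the graphs.

**Lemma 1.**

(i) If $\Phi$ is the product of $\tau$ consecutive weight matrices, then $J\Phi=J$ and $\|P\Phi\mathbf v\|\le\frac18\|P\mathbf v\|$.

(ii) After points of $\mathcal Z$ are averaged for $N\tau$ rounds, each agent holds a point of $\mathcal Z$ within $8^{-N}D$ of their mean.

(iii) A flooded item reaches the whole subnetwork within $2\tau$ rounds.

For $p,w\in\mathcal Z$, put
$$G_i(p,w)=U_i(p^{(1)},w^{(2)})-U_i(w^{(1)},p^{(2)}).$$
This function is convex and $L$-Lipschitz in $p$, and $G_i(p,w)\le\langle g_i(p),p-w\rangle$. The local routine acts as an inexact proximal step for it.

**Lemma 2.** If $(p,z^+)=\mathrm{LOC}_i(v,\rho)$, then for all $w\in\mathcal Z$,
$$\frac2\rho G_i(p,w)\le\|w-v\|^2-\|p-v\|^2-\|w-z^+\|^2+\frac{16L^2}{\rho^2M}.$$

Every state $\omega=(\mathbf z,\mathbf s,\mathbf h)$ of Algorithm 1 satisfies $J\mathbf s=J\mathbf h$, because steps, midpoints and resets preserve this identity. We measure states by the Hilbert seminorm
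$$|\omega|^2=\|\mathbf z\|^2+\tfrac12\|P\mathbf s\|^2+\tfrac18\|P\mathbf h\|^2.$$

Let $\Omega$ be the set of triples $\omega^\circ=(\mathbf w,\boldsymbol\mu,0)$ with $\mathbf w=(w,\dots,w)$, $w\in\mathcal Z$, $J\boldsymbol\mu=0$ and $\|\boldsymbol\mu\|\le2D$. Its diameter is at most $3D$. The initial state $\omega_0$ satisfies $|\omega_0-\omega^\circ|^2\le3D^2$ for all $\omega^\circ\in\Omega$. Define
$$\mathcal L_\rho(\mathbf p,\omega^\circ)=\frac2{\rho n}\sum_iG_i(p_i,w)+\langle\boldsymbol\mu,\mathbf p\rangle.$$

**Lemma 3.** If a step with parameter $\rho$ takes $\omega$ to $\omega^+$ and produces $\mathbf p$, then for all $\omega^\circ\in\Omega$,
$$\mathcal L_\rho(\mathbf p,\omega^\circ)\le|\omega-\omega^\circ|^2-|\omega^+-\omega^\circ|^2+\frac{16L^2}{\rho^2M}.$$

Finally, the reserve actions have small regret on all intervals at once.

**Lemma 4.** Define
$$\Lambda_i(H)=\max_{x,\,\mathcal I}\ \sum_{r\in\mathcal I}\sum_{t\in I_r}\big[U(\hat x_i(r),u_i(t))-U(x,u_i(t))\big],$$
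where $x\in\mathcal X_1$ and $\mathcal I$ is a possibly empty interval in $\{1,\dots,H\}$. Against an arbitrary opponent, $\mathbb E\Lambda_i(H)\le11\,bLD\sqrt H$.

### B. Regret Bound

Write $\ell(T)=\log_2(2+T/\tau)$.

**Theorem 1.** If both subnetworks run Algorithm 1, then for every agent and every $T\ge1$,
$$R_l^{(i)}(T)\le\sum_{t=1}^T\mathcal E(t)\le160\,LD\sqrt{T/q}+1000\,LD\,\tau\sqrt{\ell(T)}.$$

*Proof.* Fix a subnetwork. Let $\omega_k$ be the state at the beginning of epoch $k$, and let $\omega_k'$ be the state after its last step. Put $\gamma_k=\operatorname{Gap}(\frac1n\sum_i\bar p_i)$. Summing Lemma 3 over the epoch and using convexity in $\mathbf p$ gives
$$N_k\mathcal L_{\rho_k}(\bar{\mathbf p},\omega^\circ)\le|\omega_k-\omega^\circ|^2-|\omega_k'-\omega^\circ|^2+E_k,\tag{3}$$
where $E_k=16D^2\min\{1,N_k/M\}$.

Let $\mathbf p\in\mathcal Z^n$ have mean $\bar z$, and let $\rho\ge L/D$. The maximum of $\langle\boldsymbol\mu,\mathbf p\rangle$ over the admissible $\boldsymbol\mu$ is $2D\|P\mathbf p\|\ge(2L/\rho)\|P\mathbf p\|$. Since each $G_i(\cdot,w)$ is $L$-Lipschitz,
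$$\max_{\boldsymbol\mu}\mathcal L_\rho\big(\mathbf p,(\mathbf w,\boldsymbol\mu,0)\big)\ge\frac2\rho\big[U(\bar z^{(1)},w^{(2)})-U(w^{(1)},\bar z^{(2)})\big].\tag{4}$$
Maximizing (3) over $\Omega$ therefore yields
$$N_k\gamma_k\le\frac{\rho_k}2\Big[\max_{\omega^\circ\in\Omega}\big(|\omega_k-\omega^\circ|^2-|\omega_k'-\omega^\circ|^2\big)+E_k\Big].\tag{5}$$

*Epochs with $N_k>M$.* Here $\omega_k=\omega_0$, so (5) gives
$$N_k\gamma_k\le9.5\,LD\sqrt{N_k/M}.\tag{6}$$

*Epochs with $N_k\le M$.* These all use $\rho=L/D$. Let $w$ be a NE. Then the right side of (4) is nonnegative for every $\mathbf p$. By the minimax theorem in $(\mathbf p,\boldsymbol\mu)$, there is a single $\omega^*\in\Omega$ with $\mathcal L_\rho(\mathbf p,\omega^*)\ge0$ for all $\mathbf p\in\mathcal Z^n$. Thus (3) gives
$$|\omega_k'-\omega^*|^2\le|\omega_k-\omega^*|^2+E_k.$$
With $\Delta_k=|\omega_k-\omega_k'|$, the parallelogram identity implies
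$$\Big|\frac{\omega_k+\omega_k'}2-\omega^*\Big|^2\le|\omega_k-\omega^*|^2-\frac{\Delta_k^2}4+\frac{E_k}2.$$
Over these epochs, $\sum_kE_k\le32D^2$. By the midpoint rule the last inequality telescopes, and
$$|\omega_k-\omega^*|^2\le19D^2,\qquad\sum_{k:\,N_k\le M}\Delta_k^2\le76D^2.\tag{7}$$

For every $\omega^\circ\in\Omega$, the difference of squares in (5) is at most
$$2\Delta_k|\omega_k-\omega^\circ|\le2(\sqrt{19}+3)D\Delta_k\le15D\Delta_k.$$
Hence
$$N_k\gamma_k\le7.5\,L\Delta_k+\frac{LE_k}{2D}.\tag{8}$$

*Summation.* Let round $T$ lie in epoch $K$. Then $2^K-1\le T/(3\tau)$, so $K\le\ell(T)$ and
$$\sum_{k<K}\sqrt{N_k}\le\frac{\sqrt{T/(3\tau)}}{\sqrt2-1}.$$
Combining (6)–(8) with the Cauchy–Schwarz inequality, we obtain
$$\sum_{k<K}N_k\gamma_k\le LD\Big(66\sqrt K+16+\frac{13.3}\tau\sqrt{T/q}\Big).$$

Now write $\gamma_{l,k}$ for the value of $\gamma_k$ in $\Sigma_l$. By Lemma 1(ii) and the nonnegativity of both summands in (1), each of the $6\tau N_k$ rounds of epoch $k+1$ satisfies
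$$\mathcal E(t)\le\gamma_{1,k}+\gamma_{2,k}+2LD\,8^{-N_k}.\tag{9}$$
Epoch 0 contributes at most $3\tau LD$, and $\sum_kN_k8^{-N_k}\le1/6$. Therefore
$$\sum_{t\le T}\mathcal E(t)\le\tau LD\big(197+792\sqrt K\big)+160\,LD\sqrt{T/q}.$$
The theorem follows from $\max\{1,K\}\le\ell(T)$ and (2). ∎

The next theorem removes every assumption on the opponent while keeping this bound in self-play.

**Theorem 2.**

(i) If both subnetworks run Algorithm 2, then for every outcome of the draws they play exactly as in Algorithm 1. In particular, the bound of Theorem 1 holds.

(ii) If $\Sigma_1$ runs Algorithm 2 against an arbitrary opponent, then for all $i$ and $T$,
$$\mathbb ER_1^{(i)}(T)\le1500\,LD\sqrt{\tau T}.$$
The same holds for $\Sigma_2$.

*Proof.* (i) Suppose that neither subnetwork crosses its threshold at an index smaller than $H$. Then both follow Algorithm 1 through block $H$. For $r\le H$, the actions are constant on $I_r$, so
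$$\frac bn\sum_j\delta_j(r)\le b\operatorname{Gap}(\tilde x_1(r),\bar u_r)\le\sum_{t\in I_r}\mathcal E(t).$$

In epoch 0 we have $d_j(r)=0$. In each of the $2N_k$ blocks of epoch $k+1$, Lemma 1(ii) gives $d_j(r)\le4bD\,8^{-N_k}$. Thus $4L\sum_{r\le H}\max_jd_j(r)\le6bLD$. By Theorem 1 and $\ell(bH)\le3H$,
$$\sum_{r\le H}\Theta_r\le LD\big(160\sqrt{bH}+1000\tau\sqrt{3H}+6b\big)<800\,bLD\sqrt H.$$
The same estimate holds for $\Sigma_2$. By induction, neither threshold is ever crossed.

(ii) Let $t\in I_r$ and $x\in\mathcal X_1$. Lipschitz continuity gives
$$\begin{aligned}U(\tilde x_i(r),u_i(t))-U(x,u_i(t))\le{}&U(\tilde x_1(r),\bar u_r)-U(x,\bar u_r)\\&+L\|\tilde x_i(r)-\tilde x_1(r)\|+2L\|u_i(t)-\bar u_r\|,\end{aligned}$$
and
$$\begin{aligned}U(\tilde x_1(r),\bar u_r)-U(x,\bar u_r)\le{}&\frac1n\sum_j\delta_j(r)+2L\|u_1(t)-\bar u_r\|\\&+U(\hat x_1(r),u_1(t))-U(x,u_1(t)).\end{aligned}$$
Combining these inequalities and summing over the block, we get
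$$\sum_{t\in I_r}\big[U(\tilde x_i(r),u_i(t))-U(x,u_i(t))\big]\le\Theta_r+\sum_{t\in I_r}\big[U(\hat x_1(r),u_1(t))-U(x,u_1(t))\big].\tag{10}$$

If $T<b$, the trivial bound $LDT$ suffices. Otherwise put $H=\lfloor T/b\rfloor$, and split the regret against $x$ into three parts.

- By (10) and the definition of $r^*$, the blocks $r\le\min\{r^*-1,H\}$ contribute at most $800\,bLD\sqrt H+\Lambda_1(H)$.
- The blocks $r^*+4\le r\le H$ contribute at most $\Lambda_i(H)$.
- At most $5b$ rounds remain, and each contributes at most $LD$.

These bounds do not depend on $x$. By Lemma 4,
$$\mathbb ER_1^{(i)}(T)\le827\,bLD\sqrt H\le827\sqrt3\,LD\sqrt{\tau T}.\qquad∎$$

*Remark 4.* The reserve actions need only the partial subgradients $\partial_1f_{1,i}$ used in [1]. By Lemma 4, playing them from the start gives expected regret at most $21LD\sqrt{\tau T}$ against an arbitrary opponent.

## IV. CONVERGENCE ANALYSIS

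The same estimates control the actions of every single round.

**Theorem 3.** Under Assumptions 1 and 2, self-play of either algorithm satisfies
$$\mathcal E(t)\le LD\Big(\frac{1800\,\tau}t+\frac{66}{\sqrt{qt}}\Big)\qquad\text{for all }t\ge1.$$
For all $i$ and $j$, the distance from $(x_{1,i}(t),x_{2,j}(t))$ to the set of NEs tends to zero.

*Proof.* By Theorem 2(i), it suffices to treat Algorithm 1. The bound is trivial in epoch 0. By (6)–(8), every epoch satisfies
$$\gamma_k\le\frac{74LD}{N_k}+\frac{9.5LD}{\sqrt{N_kM}}.$$
In epoch $k+1$ we have $t\le12\tau N_k$. The bound now follows from (9) and $8^{-N_k}\le1/N_k$. The last claim holds because $\mathcal Z$ is compact and the continuous function $\operatorname{Gap}$ vanishes only at NEs. ∎

*Remark 5.* If $U$ is strictly convex-concave, the actions converge to the unique NE. Corollary 2 of [1] obtains this together with regret $O(T^{1/2+\epsilon})$, whereas here it accompanies optimal regret. The single-round rate corresponds to the complexity bounds of [12], [13]. Summing it would give a term $\tau\log T$. The improvement in Theorem 1 comes from (7).

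## V. LOWER BOUNDS

We now allow any algorithm of the following form. In each round, every agent makes its queries, plays, observes, and sends arbitrary messages to its neighbors in both subnetworks. The messages arrive at the end of the round. The agents may know $T$ and all the graphs, and they may share a random seed.

We take $n_1=n_2=n$. The only edges between the subnetworks join the two agents with the same label $i$, and we call this pair *site* $i$. We always set $f_{2,i}=-f_{1,i}$.

In the constructions, the action sets are unit balls and the costs are 3-Lipschitz in each argument, so that $LD=12$. General $L$ and $D$ follow by scaling.

### A. Randomized Algorithms

**Theorem 4.** There is an absolute constant $c>0$ such that the following hold for all $n\ge2$, $\tau\ge3$, $T\ge1$, $q\in\{1,2,\dots,\infty\}$ and every algorithm.

(i) In some game satisfying Assumptions 1 and 2, self-play gives, for every $i$,
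$$\mathbb ER_1^{(i)}(T)\ge cLD\min\Big\{T,\ \sqrt{T/q}+\tau\sqrt{\ell(T)}\Big\}.$$

(ii) In some such game, there is a fixed action sequence, common to all agents of $\Sigma_2$, against which
$$\mathbb ER_1^{(2)}(T)\ge cLD\min\big\{T,\sqrt{\tau T}\big\}.$$

The proof uses chains split between agents [9], [10], random hidden directions with flat regions [19], and the classical maximum of linear functions [18]. The factor $\sqrt{\ell(T)}$ comes from placing chains of all dyadic lengths in one game.

*Proof.* Let $W_l(t)=J$ if $\tau$ divides $t$, and $W_l(t)=I$ otherwise. These graphs satisfy Assumption 2 and the connectivity assumption of [1]. *Period* $r$ consists of rounds $(r-1)\tau+1,\dots,r\tau$. Different sites exchange information only at the ends of periods.

Both action sets lie in $\mathbb R^m$. The costs are defined on the whole space using a uniformly random orthonormal system of $N$ *hidden vectors*, where $N$ does not depend on $m$. The oracle returns the partial subgradients of least norm. Its answer therefore depends only on the cost near the query point.

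*A common argument.* In each construction we define an auxiliary run, in which queries are answered using truncated costs. We extend the algorithm arbitrarily to histories that no game produces. Every query point, proximal answer and action of the auxiliary run will be a function of the seed and of a specified set of *exposed* hidden vectors.

Given these data, an unexposed hidden vector $a$ is uniform on the unit sphere of a subspace of dimension at least $m-N$. Hence each block $\zeta$ of the point in question satisfies
$$\Pr\big(|\langle a,\zeta\rangle|\ge\epsilon\big)\le\frac1{\epsilon^2(m-N)}.$$
Let $\mathcal A$ be the event that all these inner products are smaller than $\epsilon$ in absolute value. Their number is bounded independently of $m$, so $\Pr(\mathcal A)\to1$ as $m\to\infty$.

We will check that, on $\mathcal A$, the true and truncated costs agree near each query point and each proximal answer. They then give the same answers. For proximal queries, this uses the fact that a local saddle point of a convex-concave function is global. By induction over the queries, the true and auxiliary runs coincide on $\mathcal A$.

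Since regrets are bounded by $LDT$ in absolute value, a positive lower bound on $\mathcal A$ gives half of that bound in expectation when $m$ is large. Some fixed choice of the hidden vectors then achieves the same bound.

*The term $\tau\sqrt{\ell(T)}$.* Put
$$K=\max\{1,\lfloor\log_2(1+T/\tau)\rfloor\},$$
so that $K\ge\ell(T)/3$. The hidden vectors are $a_{k,j}$, for $1\le k\le K$ and $1\le j\le2^k$. Define
$$\beta_k=(K2^k)^{-1/2},\qquad\epsilon=\beta_K/2^{K+3},\qquad\xi_{k,0}=\beta_k,\qquad\xi_{k,j}=\langle a_{k,j},x\rangle,$$
and
$$\phi_{k,j}(x)=[\xi_{k,j-1}-\xi_{k,j}-2\epsilon]_+,\qquad f_{1,i}(x,y)=\Big(\sum_k\ \sum_{j\equiv i\ (\mathrm{mod}\ 2)}\phi_{k,j}(x)^2\Big)^{1/2}.$$
Each cost is convex and nonnegative. It is $\sqrt2$-Lipschitz, because its terms involve disjoint sets of at most two orthonormal vectors. All costs vanish at the unit vector $\sum_{k,j}\beta_ka_{k,j}$, so $\min U=0$.

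For site $i$ in period $r$, let $\nu\in\{r-1,r\}$ have the parity of $i$. Truncate its cost to the terms with $j\le\nu$, and expose the $a_{k,j}$ with $j\le\nu$. This is consistent, since all answers from earlier periods involve only indices $j\le r-1\le\nu$. Each omitted term has $j\ge\nu+2$ and involves only unexposed vectors. On $\mathcal A$, it therefore vanishes near the point in question.

On $\mathcal A$, an action $x$ played in a period $r<2^k$ has $|\xi_{k,2^k}|<\epsilon$. Telescoping gives
$$\sum_j\phi_{k,j}(x)\ge\beta_k-(2^{k+1}+1)\epsilon\ge\beta_k/2.$$
At least a third of the sites have each parity. Thus
$$U(x,y)\ge\frac13\Big(\sum_j\phi_{k,j}(x)^2\Big)^{1/2}\ge\frac{\beta_k}{6\cdot2^{k/2}}=\frac1{6\cdot2^k\sqrt K}.$$

If $T\ge\tau$, the horizon contains the periods $1,\dots,2^K-1$. For each $k$, the periods $2^{k-1}\le r<2^k$ contribute at least $\tau/(12\sqrt K)$ to every agent's regret. The total is at least $\tau\sqrt K/12$. If $T<\tau$, then $K=1$ and the regret is at least $T/12$.

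*The term $\sqrt{T/q}$, for finite $q$.* Let $N=qT+1$ and $\epsilon=1/(6N^{3/2})$. Give every site the cost
$$f_{1,i}(x,y)=\max_{j\le N}\big(\langle a_j,x\rangle-2j\epsilon\big).$$
Number each agent's query slots $1,\dots,qT$ in time order, with $q$ slots per round. Answer slot $s$ using the first $s$ terms.

A query in slot $s$ depends only on the exposed vectors $a_1,\dots,a_{s-1}$. On $\mathcal A$, its $s$th term strictly exceeds all later terms, so the truncation is locally exact. The vector $a_N$ is never exposed, so every action has cost at least $-(2N+1)\epsilon\ge-1/(2\sqrt N)$. The point $-N^{-1/2}\sum_ja_j$ has cost at most $-1/\sqrt N$. Every agent's regret is therefore at least
$$\frac T{2\sqrt N}\ge\frac13\sqrt{T/q}.$$
Choosing the game with the larger of the two bounds proves (i).

*Proof of (ii).* Let $H=\lceil T/\tau\rceil$, $\kappa=1/(4\sqrt H)$ and $\epsilon=\kappa/2$. The hidden vectors are $a_1,\dots,a_H,a_1',\dots,a_H'$. Let $U(x,y)$ be the value of the matrix game whose maximizer chooses a row $j\in\{0,\dots,H\}$, whose minimizer chooses a column $k\in\{0,\dots,H\}$, and whose entries are
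$$\tfrac12\mathbf 1[j=k\ge1]-\mathbf 1[j\ge1]\big(\langle a_j,x\rangle+\epsilon\big)+\mathbf 1[k\ge1]\big(\epsilon-\langle a_k',y\rangle\big).$$
Maximizing over mixed rows expresses $U(\cdot,y)$ as a maximum of affine functions with slopes of norm at most 1. Similarly, $U(x,\cdot)$ is a minimum of such functions. Hence $U$ is convex-concave and 1-Lipschitz in each argument.

Put $f_{1,i}=nU/\lceil n/2\rceil$ at odd sites and $f_{1,i}=0$ at even sites. In period $r$, all opposing agents play $a_r'$ and send nothing else.

In period $r$, truncate the matrix to the indices at most $r$. The vectors $a_j,a_j'$ with $j\le r$ are exposed, except that $a_r$ is not exposed at even sites. On $\mathcal A$, near the query points and proximal answers, every column $k>r$ is strictly dominated by column 0. Once these columns are removed, every row $j>r$ is strictly dominated by row 0. So the truncation is locally exact.

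Row $r$ guarantees $U(x,a_r')\ge-\frac12-\langle a_r,x\rangle$. On $\mathcal A$, agent 2 therefore pays at least $-\frac12-\epsilon$ in each round. At $x^\circ=\kappa\sum_ja_j$, column $r$ guarantees $U(x^\circ,a_r')\le-\frac12-\kappa$. The regret of agent 2 is thus at least
$$T(\kappa-\epsilon)=\frac T{8\sqrt H}\ge\frac1{12}\min\big\{T,\sqrt{\tau T}\big\}.\qquad∎$$

Theorems 1, 2 and 4, together with the trivial bound $LDT$, give the following characterization.

**Corollary 1.** Over games of arbitrary dimension with $n\ge2$ agents per subnetwork, the minimax expected regret of the worst agent is
$$\Theta\Big(LD\min\Big\{T,\ \sqrt{T/q}+\tau\sqrt{\log(2+T/\tau)}\Big\}\Big)$$
in self-play, and $\Theta(LD\min\{T,\sqrt{\tau T}\})$ against an arbitrary opponent. Algorithm 2 attains both orders for all $T$ simultaneously.

### B. Deterministic Algorithms

The random draws in Algorithm 2 cannot be removed.

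**Theorem 5.** Let $q<n$ and $T\ge1$, and let the graphs within the subnetworks be arbitrary. For every deterministic algorithm, there are a game satisfying Assumption 1 and fixed opposing action sequences such that
$$\max_iR_1^{(i)}(T)\ge\frac{LD}{192}\Big(1-\frac qn\Big)T.$$

*Proof.* Let $\mathcal X_1=[-1,1]$, and let $\mathcal X_2$ be the unit ball of $\mathbb R^{nT}$, with coordinates $y_{i,t}$. In round $t$, opposing agent $i$ plays the basis vector $e_{i,t}$.

Run the algorithm for $T$ rounds with all $f_{1,j}(x,y)=-\|y\|^2$. Say that agent $j$ *inspects* $(i,t)$ if one of its query points has $y_{i,t}\ge3/4$. A query inspects at most one pair, and there are at most $nqT$ queries. Hence there is an $i$ for which at most $qT$ pairs $(j,t)$ are such that $j$ inspects $(i,t)$.

Fix this $i$, and let $\mathcal T_j$ be the set of $t$ for which $j$ does not inspect $(i,t)$. For a sign $\sigma$, replace the costs by
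$$f_{1,j}(x,y)=-\|y\|^2+\sigma x\sum_{t\in\mathcal T_j}\big[y_{i,t}-\tfrac34\big]_+^2.$$
These costs are affine in $x$ and 3-Lipschitz in each argument on $\mathcal Z$. They are concave in $y$, since $v\mapsto-v^2+\lambda[v-\frac34]_+^2$ is concave for $|\lambda|\le1$. Each agrees with the old cost near every query of its owner. The run is therefore unchanged, for either sign.

Let $\pi_t$ be the fraction of agents $j$ with $t\in\mathcal T_j$. Then
$$U(x,e_{i,t})=-1+\frac{\sigma\pi_tx}{16},\qquad\sum_t\pi_t\ge\Big(1-\frac qn\Big)T.$$
Choose $\sigma$ so that $\sigma\sum_t\pi_tx_{1,i}(t)\ge0$. Comparison with $x=-\sigma$ gives $R_1^{(i)}(T)\ge(1-q/n)T/16$. This is the claim, since $LD=12$. ∎

## VI. CONCLUSION

We determined the dimension-free minimax regret of nonsmooth subnetwork zero-sum games, both in self-play and against arbitrary opposing agents, and gave one algorithm that attains both. In self-play, the network costs only an additive term of order $\tau\sqrt{\log(2+T/\tau)}$. Against an arbitrary opponent, it costs a factor $\sqrt\tau$, and randomization is necessary when $q<n$. The lower bounds use dimensions that grow with $T$. We have not settled the optimal rates in fixed dimension or in non-Euclidean geometries, nor whether the safeguard can work with shorter messages.

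## APPENDIX

*Proof of Lemma 1.* Double stochasticity gives $J\Phi=\Phi J=J$, and hence $P\Phi=(\Phi-J)P$. The spectral norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. This proves (i).

For (ii), write $\Phi_N\cdots\Phi_1-J=(\Phi_N-J)\cdots(\Phi_1-J)$. Each row of this matrix sums to zero and has $\ell_1$ norm at most $8^{-N}$. Applied to points in a set of diameter at most $D$, it gives a vector of norm at most $8^{-N}D$. The averaged points lie in $\mathcal Z$ by convexity.

For (iii), each row and each column of $\Phi$ has at most $n/8$ zero entries. The product of two consecutive such matrices is therefore entrywise positive. A positive entry $(i,j)$ gives a time-respecting path from $j$ to $i$. ∎

*Proof of Lemma 2.* For $q=\infty$, add the strong convexity inequalities of the two blocks at the proximal saddle point.

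For finite $q$, define
$$\varphi(g)=\min_{z\in\mathcal Z}\Big\{\langle g,z\rangle+\tfrac\rho2\|z-v\|^2\Big\}.$$
The minimizer is $\zeta=\Pi_{\mathcal Z}(v-g/\rho)$. Strong convexity gives, for $w\in\mathcal Z$,
$$\langle g,w\rangle+\tfrac\rho2\|w-v\|^2\ge\varphi(g)+\tfrac\rho2\|w-\zeta\|^2.\tag{11}$$
Adding $\langle g'-g,w\rangle$ and minimizing over $w$ yields
$$\varphi(g')\ge\varphi(g)+\langle g'-g,\zeta\rangle-\frac{\|g'-g\|^2}{2\rho}.$$

Apply this with $g=\bar g_{j-1}$ and $g'=\bar g_j$, and put $\lambda_j=2/(j+1)$. Since $\|g'-g\|\le2L\lambda_j$,
$$\varphi(\bar g_j)\ge(1-\lambda_j)\varphi(\bar g_{j-1})+\lambda_j\Big[\langle g_i(\zeta_j),\zeta_j\rangle+\tfrac\rho2\|\zeta_j-v\|^2\Big]-\frac{2L^2\lambda_j^2}\rho.$$
Multiply by $A_j=j(j+1)/2$ and sum. As $A_j(1-\lambda_j)=A_{j-1}$, $A_j\lambda_j=j$ and $A_j\lambda_j^2\le2$, we obtain
$$\varphi(\bar g_M)\ge\sum_{j=1}^M\frac j{A_M}\Big[\langle g_i(\zeta_j),\zeta_j\rangle+\tfrac\rho2\|\zeta_j-v\|^2\Big]-\frac{8L^2}{\rho M}.$$

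We also have $\bar g_M=\sum_j(j/A_M)g_i(\zeta_j)$. Using (11) at $g=\bar g_M$ gives
$$\sum_j\frac j{A_M}\Big[\langle g_i(\zeta_j),\zeta_j-w\rangle+\tfrac\rho2\|\zeta_j-v\|^2\Big]\le\tfrac\rho2\|w-v\|^2-\tfrac\rho2\|w-z^+\|^2+\frac{8L^2}{\rho M}.$$
By the subgradient inequality and Jensen's inequality, the left side is at least $G_i(p,w)+\frac\rho2\|p-v\|^2$. ∎

*Proof of Lemma 3.* Let $\mathbf v=\frac12(\mathbf z+\mathbf c-\mathbf s)$. Since $J\mathbf c=J\mathbf s+J\mathbf z$, we have $2(\mathbf z-\mathbf v)=P(\mathbf z+\mathbf s-\mathbf c)$, which is orthogonal to $\mathbf w$. Put
$$a=\|\mathbf p-\mathbf z\|,\qquad\beta=\|P\mathbf z\|,\qquad d=\|P\mathbf c\|,\qquad e=\|P\mathbf h\|.$$
Averaging Lemma 2 over the agents and expanding the squares around $\mathbf z$ gives
$$\mathcal L_\rho(\mathbf p,\omega^\circ)\le\|\mathbf z-\mathbf w\|^2-\|\mathbf z^+-\mathbf w\|^2-a^2+\langle\boldsymbol\mu-P\mathbf s-P\mathbf z+P\mathbf c,P\mathbf p\rangle+\frac{16L^2}{\rho^2M}.$$

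We use the following three relations:
$$\langle\boldsymbol\mu-P\mathbf s,P\mathbf p\rangle=\tfrac12\|P\mathbf s-\boldsymbol\mu\|^2-\tfrac12\|P\mathbf s^+-\boldsymbol\mu\|^2+\tfrac12\|P\mathbf p\|^2,$$
$$\tfrac12\|P\mathbf p\|^2-\langle P\mathbf z,P\mathbf p\rangle\le\tfrac12a^2-\tfrac12\beta^2,$$
$$\langle P\mathbf c,P\mathbf p\rangle\le d(a+\beta)\le\tfrac14a^2+\tfrac14\beta^2+2d^2.$$
The update of $\mathbf h$ also gives $\frac18\|P\mathbf h^+\|^2\le\frac18(d+a)^2\le\frac14d^2+\frac14a^2$. Altogether,
$$\mathcal L_\rho(\mathbf p,\omega^\circ)\le|\omega-\omega^\circ|^2-|\omega^+-\omega^\circ|^2+\frac{16L^2}{\rho^2M}+\Big(\tfrac94d^2-\tfrac14\beta^2-\tfrac18e^2\Big).$$
By Lemma 1(i), $d\le(e+\beta)/8$, so $d^2\le(e^2+\beta^2)/32$. The last bracket is therefore nonpositive. ∎

*Proof of Lemma 4.* Nonexpansiveness of the projection gives
$$\langle\hat g_i(r),\hat x_i(r)-x\rangle\le\frac{\|\hat x_i(r)-x\|^2-\|\hat x_i(r+4)-x\|^2}{2\alpha_r}+\frac{\alpha_rL^2}2.$$
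Sum by parts within each residue class modulo 4. For every $\mathcal I$ and $x$, this yields
$$\sum_{r\in\mathcal I}\langle\hat g_i(r),\hat x_i(r)-x\rangle\le\frac{2D^2}{\alpha_H}+\frac{L^2}2\sum_{r\le H}\alpha_r\le3LD\sqrt H.$$

Let $\mathcal F_r$ be the history up to the end of $I_r$. The draws that determine $\hat g_i(r)$ are made during $I_{r+1}$, so $\hat g_i(r)$ is $\mathcal F_{r+1}$-measurable. Given $\mathcal F_r$, the sampled round and the responding agent are independent and uniform. Hence $\mathbb E[\hat g_i(r)\mid\mathcal F_r]$ is a subgradient of $\frac1b\sum_{t\in I_r}U(\cdot,u_i(t))$ at $\hat x_i(r)$.

Put $\eta_r=\mathbb E[\hat g_i(r)\mid\mathcal F_r]-\hat g_i(r)$, and fix $x^0\in\mathcal X_1$. The sums
$$X_s=\sum_{r\le s}\langle\eta_r,\hat x_i(r)-x^0\rangle,\qquad Y_s=\sum_{r\le s}\eta_r$$
are martingales, with $\mathbb EX_H^2\le L^2D^2H$ and $\mathbb E\|Y_H\|^2\le L^2H$. The subgradient inequality gives
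$$\frac{\Lambda_i(H)}b\le3LD\sqrt H+2\max_{s\le H}|X_s|+2D\max_{s\le H}\|Y_s\|.$$
By Doob's $L^2$ inequality, each of the last two terms has expectation at most $4LD\sqrt H$. ∎
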